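# Conditional Lower Bounds for Quantum Algorithms for the Dominance Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Gall and Nishimura showed that the existence dominance product of two $n\times n$ matrices can be computed in quantum time $\tilde O(n^{(5+\omega)/3})$, where $\omega$ is the exponent of matrix multiplication. We give reductions that limit how far this bound can be improved. They work in the quantum model with random access gates.

- If $\omega=2$, then lowering their exponent from $7/3$ to $7/3-\delta$ lowers the best published quantum exponent for the minimum witness product from $7/3$ to $7/3-2\delta/5$. With the current bounds on rectangular matrix multiplication their exponent is below $2.404$, and reaching $2.353$ would improve the minimum witness algorithm. A classical version of the reduction gives the threshold $2.499$.
- If the dominance product has quantum exponent $c\in[2,5/2]$, then the Boolean-$(\min,+)$ product and all-pairs shortest paths in unweighted directed graphs have quantum exponent at most $(2c+5)/4$.
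- The exponent $(2c+5)/4$ is unconditionally optimal for black-box quantum reductions that form their calls by deleting edges and by deleting or duplicating vertices.

To our knowledge these are the first conditional lower bounds for the dominance product, quantum or classical, that stay superquadratic when $\omega=2$. Such a bound was asked for by Sheffield, Vassilevska Williams and Xi (2026).

## 1 Introduction

**Background.** Let $A$ and $B$ be $n\times n$ matrices over $\mathbb Z\cup\{\infty\}$ and $\mathbb Z\cup\{-\infty\}$, respectively. Their *existence dominance product* $A*B$ is the Boolean matrix with $(A*B)[i,j]=1$ exactly when $A[i,k]\le B[k,j]$ for some $k$. Matoušek [Mat91] computed it classically in time $\tilde O(n^{(3+\omega)/2})$, where $\tilde O(\cdot)$ hides factors $n^{o(1)}$.

Le Gall and Nishimura [LN13] gave a quantum algorithm with complexity $\tilde O(n^{(5+\omega)/3})$. A generalization of it underlies their algorithms for the $(\max,\min)$-product and for the leading bits of the distance product. With the bound $\omega\le 9/4$ [Ope26] and its rectangular extension [Uzn26], their Theorem 3.1 gives time $O(n^{2.404})$ for $A*B$. The exponent would still be $7/3$ if $\omega$ were $2$.

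Can it be brought down to $2$? Counting queries to the input cannot rule this out, because the input has only $2n^2$ entries. Evidence has to come from reductions, and we use the following three problems.

The *minimum witness product* of two Boolean matrices asks, for every $(i,j)$, for the least $k$ with $A[i,k]=B[k,j]=1$. It is equivalent to all-pairs bottleneck paths in vertex-weighted graphs [SYZ07]. The best published quantum algorithm, by Kowaluk and Lingas [KL20], has exponent $2+\lambda/2$, where $\omega(1,\lambda,1)=1+3\lambda/2$. This evaluates to $2+1/\sqrt8=2.3535\ldots$ with the current bounds, and to $7/3$ if $\omega=2$. Classically, the algorithm of [CKL07] has exponent $5/2$ in both cases, and Alman, Nogler and Vassilevska Williams [ANV26] recently obtained $2.4998668$.

The *Boolean-$(\min,+)$ product* of a Boolean matrix $A$ and an integer matrix $B$ has entries $\min\{B[k,j]\mid A[i,k]=1\}$. Nayebi and Vassilevska Williams [NV14] compute it in quantum time $\tilde O(n^{(5+\omega)/3})$.

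The third problem is *all-pairs shortest paths* (APSP) in unweighted directed graphs. Zwick's algorithm [Zwi02], combined with quantum minimum finding, has the same exponent $2+\lambda/2\ge 7/3$ as above.

All three problems reduce directly to the $(\max,\min)$-product. The dominance product has been much harder to reach, and for a long time the only known barrier for it was Boolean matrix multiplication. The closest work to ours is by Sheffield, Vassilevska Williams and Xi [SVX26]. They observe that the dominance product and the Boolean-$(\min,+)$ product are the same triangle problem, with the answers reported on different sides of a tripartite graph. They deduce that exponent $c$ for the former gives exponent $(9-2c)/(4-c)$ for the latter, and they show that this is optimal for a class of classical black-box reductions.

That exponent is never below $5/2$. It therefore gives no superquadratic bound when $\omega=2$, a problem they leave open. It also gives nothing for quantum algorithms, where Grover search already achieves $5/2$.

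**Our results.** Our first result reduces the minimum witness product to the dominance product. Throughout the paper, quantum time is measured in the model with random access gates (see Section 2).

**Theorem 1.1.** *Suppose that the existence dominance product has a quantum algorithm with time complexity $\tilde O(n^{2+\gamma})$, where $\gamma\ge0$. Then the minimum witness product has a quantum algorithm with time complexity*

*(a) $\tilde O\big(n^{2+(\gamma+\sqrt{1+\gamma^2})/4}\big)$, if $\gamma\le1/\sqrt8$;*

*(b) $\tilde O\big(n^{(11+2\gamma)/5}\big)$, if $\gamma\le 1/3$ and $\omega=2$.*

*If the assumed algorithm is classical, then the minimum witness product has a randomized classical algorithm with time complexity*

*(c) $\tilde O\big(n^{2+(\gamma+\sqrt{2+\gamma^2})/4}\big)$, if $\gamma\le1/2$;*

*(d) $\tilde O\big(n^{(7+\gamma)/3}\big)$, if $\gamma\le 1/2$ and $\omega=2$.*

By (b), when $\omega=2$ the exponent $7/3$ of Le Gall and Nishimura is optimal unless the exponent $7/3$ of Kowaluk and Lingas can be improved. Part (a) needs no assumption on $\omega$. It shows that the present exponent, about $2.404$, cannot be pushed below $2+1/\sqrt8$ without improving the present bound for minimum witnesses.

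By (c), a classical $O(n^{2.499})$-time algorithm would improve on [ANV26]. In comparison, the reduction of [SVX26] needs exponent below $2.4$ to beat the exponent $(3+\omega)/2$ of the Boolean-$(\min,+)$ product at $\omega=9/4$.

Our second result treats the pair of problems considered in [SVX26].

**Theorem 1.2.** *Suppose that the existence dominance product has a quantum algorithm with time complexity $\tilde O(n^c)$, where $2\le c\le5/2$. Then the Boolean-$(\min,+)$ product and APSP in unweighted directed graphs have quantum algorithms with time complexity $\tilde O(n^{(2c+5)/4})$.*

Thus any $c<13/6$ would take both problems below the exponent $7/3$, which the algorithms above do not achieve even if $\omega=2$. The reduction applies to every triangle problem, and at this level of generality we determine the best possible exponent.

**Theorem 1.3 (simplified version).** *Let $2\le c\le 5/2$. Consider black-box quantum reductions that move the answers of an arbitrary triangle problem from one side of a tripartite graph to another. Suppose that they form their calls by deleting edges and by deleting or duplicating vertices, and that a call with $N$ vertices per part costs $N^c$. Then the optimal cost is $n^{(2c+5)/4\pm o(1)}$.*

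In Subsection 4.3 we also consider the $\ell$ most significant bits of the distance product, for which [LN13] gives the bound $\tilde O(2^{0.640\ell}n^{(5+\omega)/3})$. Assuming $\omega=2$ and $2^\ell\le n^{1/2-\Omega(1)}$, we obtain a barrier at $2^{\ell/3}n^{7/3}$, relative to a weighted version of the minimum witness product.

Only Theorem 1.3 is an unconditional lower bound. Several hypotheses of fine-grained complexity have recently been refuted by small margins [AV26], so we state the other results as explicit relations between exponents. They remain informative if the reference algorithms improve slightly.

Our main tool is a way to transpose a Boolean computation. If we could *count* dominances, the parity of the total count would be a linear function of the edges on the side we want. The algorithm of Bernstein and Vazirani [BV97] would then recover all its coefficients at once. Doney and Musco [DM25] use this idea for problems in linear algebra.

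The existence product provides only ORs, so we face instead up to $n^2$ overlapping instances of group testing. One instance with $q$ marked items can be solved with $O(\sqrt q)$ quantum queries, as shown by Belovs [Bel13] (see [MS20] for a time-efficient version). We solve all the instances with $O(q)$ marked items together, using $\tilde O(\sqrt q)$ dominance products in total. Only $\tilde O(n^2/q)$ instances remain, and they form a sparse matrix. For minimum witnesses, any polynomial sparsity gives a polynomial saving, and this is why Theorem 1.1(b) reaches the exponent $7/3$.

## 2 Preliminaries

**Rectangular matrix multiplication.** We write $[n]=\{1,\ldots,n\}$. Finite matrix entries have $O(\log n)$ bits. Let $M(d)\ge n^2$ be the time needed to multiply an $n\times d$ integer matrix by a $d\times n$ integer matrix, so that $M(n^s)=\tilde O(n^{\omega(1,s,1)})$. The *distance product* of $A$ and $B$ has entries $\min_k(A[i,k]+B[k,j])$. We use the following known results.

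**Fact 1** ([Uzn26]; see also [ANV26, Equation (1.1)]). *For $s\ge1/2$ we have $\omega(1,s,1)\le 1+s+\frac1{4s}$.*

**Fact 2** ([Zwi02]). *The distance product of an $n\times d$ matrix and a $d\times n$ matrix with entries in $\{0,\ldots,L\}\cup\{\infty\}$, where $L\ge1$, can be computed classically in time $\tilde O(L\cdot M(d))$.*

**Fact 3** ([Zwi02]). *APSP in an unweighted directed graph with $n$ vertices reduces, in randomized time $\tilde O(n^2)$, to $O(\log n)$ distance products as in Fact 2, each with $dL=\tilde O(n)$.*

**Triangle problems.** A triangle problem is specified by a set $\Gamma\subseteq[n]^3$. We call $k$ a *witness* for $(i,j)$ if $(i,j,k)\in\Gamma$.

**Definition 2.1.** *For $X,H\subseteq[n]^2$ let*
$$\pi(X)=\{(i,k)\mid \exists j:\ (i,j)\in X,\ (i,j,k)\in\Gamma\},$$
$$\sigma(H)=\{(i,j)\mid \exists k:\ (i,k)\in H,\ (i,j,k)\in\Gamma\}.$$

The maps $\pi$ and $\sigma$ are transposes of each other over the Boolean semiring. Our goal is to compute $\sigma([n]^2)$, the set of pairs that have a witness. In the applications, one call to the assumed algorithm evaluates $\pi$.

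**Quantum algorithms.** We count elementary gates and random access gates. A random access gate swaps a qubit with a memory qubit whose address is held in a quantum register [Amb07]. The algorithms of [LN13] and [KL20] run in this model, although they only need quantum read access to classical memory. We need the full model because we run the assumed algorithm on a superposition of inputs.

"With high probability" means with error at most $n^{-C}$, for any desired constant $C$. An algorithm that computes a function with probability $2/3$ reaches this accuracy by majority vote. We can then defer its measurements, copy its output and run it backwards, keeping the input in its own register. This implements the map $|X\rangle|z\rangle\mapsto|X\rangle|z\oplus f(X)\rangle$ up to an arbitrarily small inverse polynomial error. The error vectors for distinct $X$ are orthogonal, so the same bound holds on superpositions. We make polynomially many calls, and so we treat them as exact.

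Search and minimum finding over $N\le\mathrm{poly}(n)$ items take time $\tilde O(\sqrt N)$ and succeed with high probability [Gro96, DH96].

## 3 Transposing a Triangle Problem

In this section we show that an algorithm for $\pi$ reduces the computation of $\sigma([n]^2)$ to the computation of $\sigma$ on sparse sets. We first arrange that only $\tilde O(n^2)$ triples are relevant. This is a standard sampling step, similar to the reduction from all-edge detection to listing in [DKPV20]. Few pairs $(i,k)$ can then lie in many triples, and these pairs form the sparse set. The contribution of all the other pairs is learned by one quantum procedure.

**Proposition 3.1.** *Let $q\in[n]$. Suppose that there are bounded-error quantum algorithms that compute $\pi(X)$ for any $X$ in time $T\ge n^2$, and $\sigma(H)$ for any $H$ with $|H|\le n^2/q$ in time $S$. Then $\sigma([n]^2)$ can be computed with high probability in quantum time*
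$$\tilde O(\sqrt q\,T+S).$$
*If both algorithms are classical, it can be computed in randomized classical time $\tilde O(qT+S)$.*

The proof uses two lemmas. The first one learns a set from a parity oracle that is reliable only on sparse subsets. It uses small rotations, as in interaction-free measurement [KWH+95]. The idea of obtaining parities from OR queries appears in [AM12].

We identify the subsets of a finite set $E$ with the basis states of $|E|$ qubits. A *$p$-random subset* contains each element independently with probability $p$.

**Lemma 3.1.** *Let $V\subseteq E$, and let $\mathcal F$ be a family of subsets of $V$ that is closed under taking subsets. Suppose that a $(1/q)$-random subset of $V$ lies outside $\mathcal F$ with probability at most $\eta$. Let $U$ be a unitary such that*
$$U|X\rangle=(-1)^{|X\cap V|}|X\rangle\qquad\text{whenever }X\cap V\in\mathcal F .$$
*Then $V$ can be found with $r=2\lceil\sqrt q\rceil$ calls to $U$ and $r|E|$ one-qubit gates, with error probability at most $4r^2\eta$.*

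*Proof.* Let $R$ be the real rotation of a qubit by the angle $\theta=\pi/(2r)$, and note that $\sin^2\theta\le 1/q$. Start from $|\emptyset\rangle$. Repeat $r$ times the following step: apply $R$ to every qubit, then apply $U$. Measure, and output the complement of the result.

First replace $U$ by $Z_V$, which applies the Pauli gate $Z$ to each qubit of $V$. The qubits then evolve independently. A qubit outside $V$ ends in the state $R^r|0\rangle=|1\rangle$. A qubit in $V$ ends in the state $|0\rangle$, since $(ZR)^2=I$ and $r$ is even. The final state is thus $|E\setminus V\rangle$.

Let $\psi$ be the state of this ideal run just before a call to $Z_V$. At odd steps every qubit of $V$ is in the state $R|0\rangle$, and at even steps it is in the state $RZR|0\rangle=|0\rangle$. A measurement of $\psi$ would therefore give a set $X$ such that $X\cap V$ is either a $(\sin^2\theta)$-random subset of $V$ or empty. Since $\mathcal F$ is closed under taking subsets, $X\cap V\notin\mathcal F$ with probability at most $\eta$.

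The unitaries $U$ and $Z_V$ agree on all other basis states, so $\|(U-Z_V)\psi\|\le2\sqrt\eta$. Summing over the calls, the final states of the real and ideal runs are at distance at most $2r\sqrt\eta$. The error probability is at most the square of this distance. ∎

The second lemma is a routine isolation argument, and its proof is in the appendix.

**Lemma 3.2.** *Let $s=O(\log n)$. There is a deterministic procedure that, given $X\subseteq[n]^2$, makes $\mathrm{polylog}(n)$ evaluations of $\pi$ and $\tilde O(n^2)$ further steps, and outputs for each $(i,k)$ a subset of $\{(i,j)\in X\mid(i,j,k)\in\Gamma\}$. It outputs the whole set whenever this set has at most $s$ elements.*

*Proof of Proposition 3.1.* Order $[n]$ uniformly at random. For $h=0,\ldots,\lceil\log_2 n\rceil$, let $K_h$ consist of the first $\min(2^h,n)$ elements, and let $K_{-1}=\emptyset$. Let $E_h$ be the set of pairs $(i,j)$ with no witness in $K_{h-1}$.

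For $h\ge1$, conditioned on $K_h$, the set $K_{h-1}$ is a uniformly random subset of $K_h$ of a fixed size at least $|K_h|/2$. A pair with more than $w$ witnesses in $K_h$ thus belongs to $E_h$ with probability at most $2^{-w}$. Hence, with high probability, for every $h$ each pair in $E_h$ has at most $w=O(\log n)$ witnesses in $K_h$.

The algorithm works in rounds. Round $h$ starts with $E_h$ known and finds the pairs in $E_h$ that have a witness in $K_h$. This determines $E_{h+1}$, and the pairs found over all rounds form $\sigma([n]^2)$.

Fix a round. For $(i,k)\in[n]\times K_h$ define
$$V_{ik}=\{(i,j)\in E_h\mid(i,j,k)\in\Gamma\}.$$
We have to find the union of these sets, and we know that $\sum_{i,k}|V_{ik}|\le wn^2$.

**Step 1.** Evaluate $\pi$ on $O(\log n)$ independent $(1/q)$-random subsets of $E_h$. Call a pair $(i,k)\in[n]\times K_h$ *heavy* if it occurs in more than half of the results, and *light* otherwise.

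A pair with $|V_{ik}|\le q/4$ occurs in each result with probability at most $1/4$. A pair with $|V_{ik}|>2q$ occurs with probability at least $1-e^{-2}$. By the Chernoff bound, with high probability all light pairs have $|V_{ik}|\le2q$ and all heavy pairs have $|V_{ik}|>q/4$. In particular there are at most $4wn^2/q$ heavy pairs.

**Step 2.** Split the heavy pairs into $O(w)$ sets $H$ of size at most $n^2/q$, and compute $\sigma(H)\cap E_h$ for each of them. This gives the union of the sets $V_{ik}$ over the heavy pairs, in time $\tilde O(S+n^2)$.

**Step 3.** It remains to find the union $V$ of the sets $V_{ik}$ over the light pairs. Let $\mathcal F$ be the family of all $Y\subseteq V$ such that $|Y\cap V_{ik}|\le s$ for every light pair $(i,k)$. A $(1/q)$-random subset of $V$ lies outside $\mathcal F$ with probability at most
$$n^2\binom{2q}{s}q^{-s}\le n^2\,\frac{2^s}{s!}.$$
For a suitable $s=O(\log n)$ this is below any prescribed inverse polynomial.

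For $X\subseteq E_h$, let $f(X)$ be the union of the sets that Lemma 3.2 outputs for the light pairs. We always have $f(X)\subseteq X\cap V$, with equality whenever $X\cap V\in\mathcal F$. The sets $V_{ik}$ may overlap, but $f(X)$ is a set and contains each pair only once. The unitary
$$U|X\rangle=(-1)^{|f(X)|}|X\rangle$$
therefore satisfies the assumption of Lemma 3.1 with $E=E_h$. It is implemented in time $\tilde O(T)$ by computing $f(X)$, applying the phase and uncomputing. We thus find $V$ with high probability in time $\tilde O(\sqrt q\,T)$.

In the classical case we instead evaluate $f$ on $O(q\log n)$ independent $(1/q)$-random subsets $X$ of $E_h$. With high probability these subsets cover $V$ and all satisfy $X\cap V\in\mathcal F$. The union of the results is then $V$, and the cost is $\tilde O(qT)$.

There are $O(\log n)$ rounds, which gives both bounds. ∎

The sparse part can always be handled by quantum search.

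**Proposition 3.2.** *Suppose that membership in $\Gamma$ can be tested in time $\tilde O(1)$ and that $\pi$ can be evaluated in quantum time $\tilde O(n^c)$, where $2\le c\le5/2$. Then $\sigma([n]^2)$ can be computed with high probability in quantum time $\tilde O(n^{(2c+5)/4})$.*

*Proof.* Let $|H|\le n^2/q$. For each $i$, store in an array the $h_i$ indices $k$ with $(i,k)\in H$. For each $(i,j)$, search this array for a witness. By the Cauchy–Schwarz inequality, this computes $\sigma(H)$ in time
$$\tilde O\Big(n^2+n\sum_i\sqrt{h_i}\Big)=\tilde O\big(n^{5/2}/\sqrt q\big).$$
Now apply Proposition 3.1 with $q=\lceil n^{5/2-c}\rceil$. ∎

## 4 Applications: Lower Bounds for the Dominance Product and the Distance Product

In this section we apply the results of Section 3 to specific products. Each product is a minimum, which we find by binary search on all entries simultaneously. One step of the search compares each entry $(i,j)$ with its own threshold $z_{ij}$. After transposition these thresholds become the entries of an input matrix of a dominance product. For $X\subseteq[n]^2$, define the matrix $Z_X$ by
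$$Z_X[j,i]=\begin{cases}z_{ij}&\text{if }(i,j)\in X,\\-\infty&\text{otherwise.}\end{cases}$$

### 4.1 Reduction from the Minimum Witness Product

We use a weighted version of the problem, which is needed again in Subsection 4.3. In the *$L$-bounded minimum witness product*, the matrices $A$ and $B$ have entries in $\{0,\ldots,L-1\}\cup\{\infty\}$. For each $(i,j)$ we want the entry of the distance product and the least $k$ that attains it. Equivalently, we want
$$\min_k\ \big(n(A[i,k]+B[k,j])+k-1\big).\tag{1}$$
The case $L=1$ is the minimum witness product, with $0$ for "true" and $\infty$ for "false".

The next lemma combines the blocks of [CKL07, KL20] with the row balancing technique of Duan and Pettie [DP09].

**Lemma 4.1.** *Let $q,t\in[n]$. If $A$ has at most $n^2/q$ finite entries, then the $L$-bounded minimum witness product can be computed with high probability in quantum time*
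$$\tilde O\Big(Lt\cdot M(\lceil n/t\rceil)+\frac{n^{5/2}}{\sqrt{qt}}\Big).$$
*It can be computed classically within the same bound, with the second term replaced by $n^3/(qt)$.*

*Proof.* Divide the range of $k$ into $t$ intervals of length at most $\lceil n/t\rceil$, and let $g=\lceil n/(qt)\rceil$. In each row of $A$ and each interval, cut the finite entries, in order of increasing $k$, into *chunks* of size $g$. The last chunk may be smaller. There are at most $n^2/(qg)\le nt$ full chunks and at most $nt$ others.

Consider an interval that contains $r$ chunks. Form a matrix with one row per chunk and one column per index of the interval. Each row holds the entries of its chunk, and $\infty$ elsewhere. Compute the distance product of this matrix with the corresponding rows of $B$, using Fact 2 $\lceil r/n\rceil$ times. Over all intervals Fact 2 is used at most $3t$ times.

For each $(i,j)$, scan the chunks of row $i$ in order, and select the first one whose value in column $j$ is minimal. These scans take $O(n^2t)$ steps in total. If there is no chunk with a finite value, the answer is $\infty$. Otherwise the selected chunk contains the index that minimizes (1). We find it in time $\tilde O(\sqrt g)$ by quantum minimum finding, or in time $\tilde O(g)$ classically. ∎

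*Proof of Theorem 1.1.* Take $L=1$ and $T=\tilde O(n^{2+\gamma})$. Let $P[k,j]=k-1$ if $B[k,j]=0$, and $P[k,j]=\infty$ otherwise. Binary search reduces (1) to $O(\log n)$ triangle problems of the form
$$\Gamma=\{(i,j,k)\mid A[i,k]=0\text{ and }P[k,j]\le z_{ij}\}.$$

We have $(i,k)\in\pi(X)$ if and only if $A[i,k]=0$ and $(P*Z_X)[k,i]=1$. Thus $\pi$ can be evaluated in time $\tilde O(T)$. To compute $\sigma(H)$, replace the entries of $A$ outside $H$ by $\infty$, apply Lemma 4.1, and compare the results with the thresholds.

For any $q,t\in[n]$, Proposition 3.1 now gives the quantum and classical complexities
$$\tilde O\Big(\sqrt q\,T+t\,M(\lceil n/t\rceil)+\frac{n^{5/2}}{\sqrt{qt}}\Big),\qquad \tilde O\Big(qT+t\,M(\lceil n/t\rceil)+\frac{n^3}{qt}\Big).\tag{2}$$
We choose the parameters as follows, rounding them up to integers. By Fact 1, if $1/4\le x\le1/2$ and $t=n^{1-1/(4x)}$, then the middle term of (2) is $\tilde O(n^{2+x})$.

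(a) Let $x=(\gamma+\sqrt{1+\gamma^2})/4$. Then $\max(\gamma,1/4)\le x\le1/\sqrt8$ and $1/(8x)=2x-\gamma$. Take $t=n^{1-1/(4x)}$ and $q=n^{2(x-\gamma)}$. The first term has exponent $2+x$, and the third has exponent $2+1/(8x)-x+\gamma=2+x$.

(b) Take $q=n^{(2-6\gamma)/5}$ and $t=n^{(1+2\gamma)/5}$. Since $\omega=2$, all three terms have exponent $(11+2\gamma)/5$.

(c) Let $x=(\gamma+\sqrt{2+\gamma^2})/4$. Then $\max(\gamma,1/4)\le x\le1/2$ and $1/(4x)=2x-\gamma$. Take $t=n^{1-1/(4x)}$ and $q=n^{x-\gamma}$. The first term has exponent $2+x$, and the third has exponent $2+1/(4x)-x+\gamma=2+x$.

(d) Take $q=n^{(1-2\gamma)/3}$ and $t=n^{(1+\gamma)/3}$. Since $\omega=2$, all three terms have exponent $(7+\gamma)/3$. ∎

### 4.2 Reduction from the Boolean-(min,+) Product and Directed APSP

Lemma 4.1 uses the fact that every column of $B$ ranks the indices $k$ in the same order. This fails for the Boolean-$(\min,+)$ product, so here we use Proposition 3.2.

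*Proof of Theorem 1.2.* Binary search reduces the Boolean-$(\min,+)$ product of $A$ and $B$, where $B$ may have entries $\infty$, to $O(\log n)$ triangle problems of the form
$$\Gamma=\{(i,j,k)\mid A[i,k]=1\text{ and }B[k,j]\le z_{ij}\}.$$
Membership can be tested in time $\tilde O(1)$. Moreover, $(i,k)\in\pi(X)$ if and only if $A[i,k]=1$ and $(B*Z_X)[k,i]=1$. Proposition 3.2 gives the first claim.

For APSP, let $A$ and $B$ be the matrices of one of the distance products in Fact 3. For $k\in[d]$ and $a\in\{0,\ldots,L\}$, let $A'[i,(k,a)]=1$ exactly when $A[i,k]=a$, and let $B'[(k,a),j]=a+B[k,j]$. The Boolean-$(\min,+)$ product of $A'$ and $B'$ is the distance product of $A$ and $B$. Its inner dimension is $\tilde O(n)$, so it splits into $\tilde O(1)$ square products. ∎

### 4.3 The Most Significant Bits of the Distance Product

Suppose that we are given a power of two $W$ such that all entries of a distance product $C$ lie in $[0,W)$. Computing the $\ell$ most significant bits, as in [LN13], then means computing $\lfloor 2^\ell C[i,j]/W\rfloor$ for all $(i,j)$.

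Fix $0\le a<1/2$, let $n$ be a power of two, and let $L=2^{\lfloor a\log_2n\rfloor}$. If $\omega=2$, then Lemma 4.1 with $q=1$ and $t=\lceil(n/L^2)^{1/3}\rceil$ computes the $L$-bounded minimum witness product in quantum time $\tilde O(L^{1/3}n^{7/3})$. This is the direct extension of [KL20] to weights. The next theorem shows that beating this bound by a polynomial factor for the most significant bits would also beat it for minimum witnesses.

**Theorem 4.1.** *Assume $\omega=2$. Let $a$ and $L$ be as above, let $\ell=\log_2L+3$, and let $0<\delta\le(1+a)/3$. Suppose that the $\ell$ most significant bits of the distance product can be computed in quantum time $\tilde O(2^{\ell/3}n^{7/3-\delta})$. Then the $L$-bounded minimum witness product can be computed in quantum time*
$$\tilde O\big(L^{1/3}n^{7/3-2\delta/5}+Ln^2\big).$$

*Proof.* Binary search for (1) leads to triangle problems
$$\Gamma=\{(i,j,k)\mid n(A[i,k]+B[k,j])+k-1\le z_{ij}\},\qquad 0\le z_{ij}<2nL.$$
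Given $X$, define
$$P[k,j]=\begin{cases}nB[k,j]+k-1&\text{if }B[k,j]\ne\infty,\\2nL&\text{otherwise,}\end{cases}\qquad Q[j,i]=\begin{cases}2nL-1-z_{ij}&\text{if }(i,j)\in X,\\2nL&\text{otherwise.}\end{cases}$$
Let $C$ be the distance product of $P$ and $Q$. Then $(i,k)\in\pi(X)$ if and only if $A[i,k]$ is finite and $C[k,i]<n(2L-A[i,k])$. This inequality depends on $C$ only through $\lfloor C[k,i]/n\rfloor$. With $W=8nL$, that number is given by the $\ell$ most significant bits. One call to the assumed algorithm therefore evaluates $\pi$.

We compute $\sigma$ on sparse sets by Lemma 4.1, as before. Proposition 3.1 gives the complexity
$$\tilde O\Big(\sqrt q\,L^{1/3}n^{7/3-\delta}+Ltn^2+\frac{n^{5/2}}{\sqrt{qt}}\Big).$$
The claim follows by taking $q=\lceil n^{6\delta/5}\rceil$ and $t=\lceil(n/(qL^2))^{1/3}\rceil$. ∎

## 5 Optimality of the Quantum Transposition

In this section we show that Proposition 3.2 is optimal in a query model where $\Gamma$ is unknown. The proof uses the spectral form of the adversary method [Amb02, BSS03]. The hard instances have at most one witness per pair. All their triples lie above a sparse random set of pairs $(i,k)$, which ensures that duplicating vertices does not help.

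A *query of size $N$* consists of:

- indices $i_1,\ldots,i_N$ and $k_1,\ldots,k_N$ in $[n]$, with repetitions allowed;
- a set $J\subseteq[n]$ with $|J|\le N$;
- a subset $J_{uv}\subseteq J$ for every $(u,v)\in[N]^2$.

The answer is the $N\times N$ Boolean matrix whose entry $(u,v)$ tells whether $(i_u,j,k_v)\in\Gamma$ for some $j\in J_{uv}$. The query costs $N^c$.

A membership test is a query of size $1$, and an evaluation of $\pi$ is a query of size $n$. More generally, these queries cover all calls on instances obtained by deleting edges and by deleting or duplicating vertices. They do not cover moving a weight from one edge to another, which the classical model of [SVX26] allows.

Queries may be made in superposition, and all other computation is free. We assume that the sequence of query sizes is fixed in advance. This loses only a logarithmic factor. Indeed, one can round the sizes up to powers of two and schedule an optional query of size $N$ at every multiple of $N^c$ on a time axis. A query of size $N$ then waits at most $N^c$ for its turn.

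**Theorem 1.3 (complete version).** *Let $2\le c\le5/2$. In this model, $\sigma([n]^2)$ can be computed with high probability at cost $\tilde O(n^{(2c+5)/4})$. Every quantum algorithm that computes it with probability at least $2/3$ for all $\Gamma$ has cost*
$$\Omega\big(n^{(2c+5)/4}/\sqrt{\log n}\big).$$

We need the following lemma, whose proof is in the appendix. Here $\|\cdot\|$ denotes the spectral norm.

**Lemma 5.1.** *Let $n$ be large enough and $\sqrt n\le D\le n$. There is an $n\times n$ Boolean matrix $G$ with the following two properties. Each row $i$ contains $d_i\ge D/2$ ones. For every $m\in[n]$, each submatrix with at most $m$ rows and at most $m$ columns has norm at most $mD/n+O(\sqrt{m\log n})$.*

*Proof of Theorem 1.3.* The upper bound is the algorithm of Proposition 3.2, which makes only queries of sizes $1$ and $n$. For the lower bound, take $D=\lceil n^{c-3/2}\rceil$ and let $G$ be as in Lemma 5.1.

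**The inputs.** An input $x$ assigns to each pair $(i,j)$ either the symbol $\bot$, meaning that there is no witness, or a single witness $k$ with $G[i,k]=1$. Define a symmetric matrix $\Lambda$ indexed by inputs. We set $\Lambda[x,y]=1/\sqrt{d_i}$ if $x$ and $y$ differ only at one pair $(i,j)$ and one of them equals $\bot$ there. All other entries are zero.

The matrix $\Lambda$ is a sum of $n^2$ operators, each acting on one coordinate $(i,j)$. The operator on this coordinate is $|\bot\rangle\langle e_i|+|e_i\rangle\langle\bot|$, where $e_i$ is the uniform unit vector on the $d_i$ possible witnesses. The non-negative unit vector
$$\xi=\bigotimes_{(i,j)}\frac{|\bot\rangle+|e_i\rangle}{\sqrt2}$$
therefore satisfies $\Lambda\xi=n^2\xi$.

**The progress measure.** Let $\psi_x$ be the current state of the algorithm on input $x$, and let
$$\Phi=\sum_{x,y}\Lambda[x,y]\,\xi_x\xi_y\,\langle\psi_x|\psi_y\rangle.$$
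Initially $\Phi=n^2$. Two inputs with $\Lambda[x,y]\ne0$ have different correct outputs, so their final states have inner product at most $2\sqrt2/3$ in absolute value. Hence $\Phi$ must decrease by $\Omega(n^2)$, and only queries can change it.

For a query $Q$, let $\Lambda_Q$ be obtained from $\Lambda$ by keeping the entries $(x,y)$ for which $Q$ has different answers on $x$ and $y$. Let $\psi_{x,Q}$ be the component of $\psi_x$ in which the query register holds $Q$, and define the vector $\xi_Q$ by $\xi_Q[x]=\xi_x\|\psi_{x,Q}\|$. Since $\sum_Q\|\xi_Q\|^2=1$, a quantum query of size $N$ changes $\Phi$ by at most
$$2\sum_Q\xi_Q^{T}\Lambda_Q\,\xi_Q\le2\max_Q\|\Lambda_Q\|,$$
where $Q$ ranges over the queries of size $N$. We will show that
$$\|\Lambda_Q\|=O\big(N^c\sqrt{(\log n)/D}\big).\tag{3}$$
The total cost is then $\Omega(n^2\sqrt{D/\log n})$, which is the claimed bound.

**The effect of one query.** Fix $Q$ and let $m=\min(N,n)$. Let $a_i$ be the number of $u$ with $i_u=i$, and let $b_k$ be the number of $v$ with $k_v=k$. For each $(i,k)$ with $G[i,k]=1$, define a Boolean matrix $F_{ik}$. Its entry $(x,y)$ is $1$ if $y$ is obtained from $x$ by replacing $\bot$ with $k$ at some pair $(i,j)$, and $Q$ has different answers on $x$ and $y$. Then
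$$\Lambda_Q=\sum_{(i,k):\,G[i,k]=1}\frac{F_{ik}+F_{ik}^{T}}{\sqrt{d_i}}.$$

Each row of $F_{ik}$ has at most $m$ ones, because $j$ must belong to $J$. Now consider a column $y$. The answers differ only if there is a cell $(u,v)$ with $(i_u,k_v)=(i,k)$ such that $j$ is the unique element of $J_{uv}$ with $y_{ij}=k$. Each such cell determines $j$, so the column has at most $a_ib_k$ ones. It follows that $\|F_{ik}\|\le\sqrt{m\,a_ib_k}$, and
$$\|\Lambda_Q\|\le2\sqrt{\frac{2m}{D}}\ \sum_{i,k}G[i,k]\sqrt{a_i}\sqrt{b_k}.$$

The vectors $(\sqrt{a_i})_i$ and $(\sqrt{b_k})_k$ have norm $\sqrt N$ and at most $m$ non-zero entries. Lemma 5.1 thus gives
$$\|\Lambda_Q\|=O\left(\frac N{\sqrt D}\Big(\frac{m^{3/2}D}{n}+m\sqrt{\log n}\Big)\right).$$
Since $m\le n$ and $c\le5/2$, we have $m^{3/2}D/n\le2m^{3/2}n^{c-5/2}\le2m^{c-1}\le 2N^{c-1}$. Since $c\ge2$, we also have $m\le N^{c-1}$. This proves (3). ∎

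The restriction to reductions that work for every $\Gamma$ matters. Theorem 1.1(b) gives a smaller exponent for minimum witnesses because Lemma 4.1 uses the structure of that problem. We do not know a similar improvement for the Boolean-$(\min,+)$ product.

## Appendix: Proofs of Lemma 3.2 and Lemma 5.1

*Proof of Lemma 3.2.* Consider the first $s\lceil\log_2n\rceil+1$ primes, which are all at most $\mathrm{polylog}(n)$. For each such prime $p$, each residue $\rho$ modulo $p$, each bit position $b$ and each $v\in\{0,1\}$, evaluate $\pi$ on the set
$$X_{p,\rho,b,v}=\{(i,j)\in X\mid j\equiv\rho \pmod p\ \text{ and bit $b$ of $j$ equals }v\}.$$

Fix $(i,k)$, and let $J$ be the set of all $j$ with $(i,j)\in X$ and $(i,j,k)\in\Gamma$. The set $J$ has exactly one element congruent to $\rho$ modulo $p$ if and only if, for every $b$, exactly one value $v$ satisfies $(i,k)\in\pi(X_{p,\rho,b,v})$. In that case these values are the bits of this element $j$, and we output $(i,j)$.

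Now suppose that $|J|\le s$ and $j\in J$. Each difference $j-j'$ with $j'\in J\setminus\{j\}$ has at most $\log_2n$ prime divisors. One of our primes therefore divides none of these differences, and $(i,j)$ is output. ∎

*Proof of Lemma 5.1.* Let each entry of $G$ be $1$ independently with probability $p=D/n$. By the Chernoff bound, the first property fails with probability at most $ne^{-D/8}=o(1)$.

Let $G'$ be obtained by subtracting $p$ from every entry of $G$. Fix an $m\times m$ submatrix $Y$ of $G'$ and unit vectors $y,z\in\mathbb R^m$. Since $\sum_{i,k}y_i^2z_k^2=1$, Hoeffding's inequality gives $\Pr[y^TYz>\tau]\le e^{-2\tau^2}$.

The unit sphere of $\mathbb R^m$ has a $1/4$-net of size at most $9^m$, and $\|Y\|$ is at most twice the maximum of $y^TYz$ over $y,z$ in this net. Take $\tau=\sqrt{2m\ln(9n)}$. There are at most $(9n)^{2m}$ choices of $Y$, $y$ and $z$, so some $m\times m$ submatrix of $G'$ has norm above $2\tau$ with probability at most $(9n)^{-2m}$. These probabilities sum to $o(1)$ over $m\in[n]$.

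Adding $p$ back to every entry increases the norm by at most $pm$, and deleting rows or columns does not increase it. Both properties thus hold with positive probability. ∎
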